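# On the Exact Price of Latent Confounders in Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study imitation in a contextual MDP whose $K$ contexts are visible online but missing from the expert data, a model introduced by Tennenholtz et al. (2021). When the reward depends on the context, matching the data can produce a policy of value zero. We determine how much of the optimal value $v^*$ an imitator can nevertheless guarantee, giving an exact formula for every known pair of online and offline context distributions. Without covariate shift, the worst case is $(v^*)^2/(K-1)$ for $v^*\le 1-1/\sqrt K$, followed by a line segment ending at $1/K$. One concave program attains this curve, whereas the previously proposed mean policy can have exponentially small value. Under an unknown shift with density ratio at most $C$, the best guarantee lies between $(v^*)^2/(C(K-1)+2v^*)$ and $(v^*)^2/(C(K-1))$. Finally, for deterministic experts, whole trajectories raise the optimal guarantee to $v^*/K$ under arbitrary shift, while windows of any fixed length do not raise it at all.

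## 1 Introduction

Imitation Learning (IL) builds agents from demonstrations when no reward signal is available. Demonstrations often omit part of what the expert knew. A clinical log, for example, may record treatments but withhold the patient attributes that prompted them. The deployed agent may see these attributes and still not know which logged behavior belongs to which patient.

Tennenholtz et al. (2021) modeled this situation as a contextual MDP in which the context is hidden only in the expert data, where its distribution may also be shifted. They defined the *ambiguity set* of policies that reproduce the expert's marginalized stationary distribution, and showed that it can contain catastrophic policies. They proposed hedging by averaging over the set. The resulting guarantee depends on the unknown fraction of optimal policies in the set. For context-dependent rewards and unrestricted shift, they proved an impossibility result.

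In this paper we ask how far these results can be improved: *if the expert earns $v^*$, what is the largest value that an imitator can be sure to earn?* We allow arbitrary dependence of both the reward and the dynamics on the context. The table gives the answer for $K$ contexts, in the worst case over the context distributions. The function $F_K$ is defined in Equation (2), and equals $v^2/(K-1)$ for $v\le1-1/\sqrt K$.

| Expert and data | No shift | Unknown shift, density ratio $\le C$ |
|---|---|---|
| Any expert; stationary distribution or whole trajectories | $F_K(v^*)$ | between $\frac{(v^*)^2}{C(K-1)+2v^*}$ and $\frac{(v^*)^2}{C(K-1)}$ |
| Deterministic expert; windows of fixed length | $F_K(v^*)$ | the same bounds |
| Deterministic expert; whole trajectories | $v^*/K$ | $v^*/K$ |

We make three contributions. (1) We find the minimax value of confounded imitation for every known pair of context distributions (Section 3). (2) We give an explicit minimax policy for the unshifted problem, show that the mean policy can be exponentially worse, and give a nearly minimax policy that needs no knowledge of the shift (Sections 3.1 and 3.2). (3) We show that, for deterministic experts, reducing the data to its stationary distribution loses an unbounded factor (Section 4).

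## 2 Preliminaries

**Online Environment.** A contextual MDP has finite sets of states $\mathcal S$, actions $\mathcal A$ and contexts $\mathcal X$, with $K=|\mathcal X|\ge2$. Write $\mathcal Z=\mathcal S\times\mathcal A$. An episode draws $x\sim\rho_o$ and $s_0\sim\nu(\cdot|x)$, and then follows the kernel $P(\cdot|z,x)$ with rewards $r_x(z)\in[0,1]$. Policies observe $x$. For a discount factor $\gamma\in(0,1)$, the stationary distribution and value of a policy $\pi$ are
$$d^\pi_x(z)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^\pi(z_t=z\mid x),\qquad v(\pi)=\sum_x\rho_o(x)\langle d_x^\pi,r_x\rangle .$$
Let $v^*=\max_\pi v(\pi)\in[0,1]$.

We use a standard fact (Puterman, 1994, Section 6.9). As $\pi$ ranges over all randomized history-dependent policies, $d_x^\pi$ ranges over the polytope
$$\mathcal D_x=\Big\{d\ge0:\ \sum_a d(s,a)=(1-\gamma)\nu(s|x)+\gamma\sum_zP(s|z,x)d(z)\ \text{ for all } s\Big\}.$$
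Each $d\in\mathcal D_x$ is attained by the Markov policy $\pi(a|s,x)\propto d(s,a)$. We may therefore specify a policy by choosing one point in each $\mathcal D_x$.

**Confounded Expert Data.** The expert $\pi^*$ is an optimal Markov policy, possibly randomized. Its episodes use contexts drawn from a fully supported distribution $\rho_e$, and only states and actions are recorded. An *instance* consists of the contextual MDP, $\rho_e$ and $\pi^*$. We write
$$\mu=\sum_x\rho_e(x)d_x^{\pi^*},\qquad c_x=\frac{\rho_o(x)}{\rho_e(x)},\qquad \kappa=\sum_xc_x .$$

**Learners.** A learner knows $(P,\nu,\gamma,\rho_o)$, never sees rewards, and outputs a policy. If the learner randomizes, we measure its expected value. We distinguish three levels of access to the data.

1. A *stationary learner* receives $\mu$.
2. An *$\ell$-window learner* receives the distribution $(1-\gamma)\sum_t\gamma^t\,\mathbb P((z_t,\dots,z_{t+\ell-1})=\cdot)$ of $\ell$ consecutive expert steps.
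3. A *trajectory learner* receives the law of the entire expert trajectory.

A learner is *informed* if it is also told $\rho_e$ and $v^*$. Since these laws are given exactly, our impossibility results hold with unlimited data.

**Ambiguity Polytope.** The ambiguity set $\Upsilon_{\pi^*}$ of Tennenholtz et al. (2021) consists of the deterministic Markov policies with $\sum_x\rho_o(x)d_x^\pi=\mu$. Their *mean policy* $\bar\pi$ averages the stationary distributions of these policies. We work with a convex analogue,
$$\mathcal Q=\Big\{(d_x)_x\in\prod_x\mathcal D_x:\ \sum_x\rho_e(x)d_x=\mu\Big\}.$$
We represent a point of $\mathcal Q$ by its posteriors $q_x(z)=\rho_e(x)d_x(z)/\mu(z)$, for $z\in\operatorname{Supp}(\mu)$. Each $q(z)$ is a distribution on $\mathcal X$, and $\mathbb E_{z\sim\mu}\,q(z)=\rho_e$. The value of the corresponding policy is
$$J(q,r)=\mathbb E_{z\sim\mu}\sum_xc_x\,q_x(z)\,r_x(z).$$

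## 3 The Value of Imitation with Unobserved Confounders

We start with a toy example. There are two equally likely contexts and two rooms, each with four exits. Context $x$ starts in room $x$ with probability $3/4$. There the expert picks uniformly among three of the exits, and nothing is rewarded. Otherwise it starts in the other room and takes the one exit unused by the other context, which pays $1$.

In the data, all eight exits are equally frequent. The expert earns $1/4$, while an imitator must guess the paying exit and earns $1/16$. The same probability enters twice, once as the chance of starting in the paying room and once as the chance of guessing correctly. The following definition describes all examples of this kind.

**Definition 1 (Splitting).** A *splitting* of $\rho_e$ is a finitely supported random pair $(q,b)\in\Delta(\mathcal X)\times[0,1]^{\mathcal X}$ with $\mathbb E q=\rho_e$. Its moments are $M_k=\mathbb E\sum_xc_xb_xq_x^k$ for $k=1,2$. For $v\in[0,1]$, let
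$$V(v;\rho_o,\rho_e)=\inf\{M_2:\ M_1=v\}.\tag{1}$$

The constant pair $q=\rho_e$, $b\equiv v$ shows that (1) is feasible. Although (1) mentions neither states nor dynamics, it is the exact value of the imitation problem (see Appendix A for all proofs).

**Theorem 1 [Minimax Value].** *Fix $\rho_o$, $\rho_e$ and $v\in(0,1)$, and write $V=V(v;\rho_o,\rho_e)$. Consider instances with these context distributions and with $v^*=v$.*

*(a) There is an informed stationary learner whose value is at least $V$ on every instance.*

*(b) For every $\epsilon>0$ and every $\gamma$, there is a finite family of instances such that each informed trajectory learner has value at most $V+\epsilon$ on one of them.*

*(c) For every $\epsilon>0$, every $\ell$, and every $\gamma$ sufficiently close to $1$, there is a finite family of instances with two actions and deterministic experts such that each informed $\ell$-window learner has value at most $V+\epsilon$ on one of them.*

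We next evaluate $V$ and give explicit policies that need less information.

### 3.1 No Covariate Shift: $\rho_o=\rho_e$

Let $\tau=1-1/\sqrt K$ and $L=K+\sqrt K$, so that $L\tau=K-1$. Define
$$F_K(v)=\begin{cases}\dfrac{v^2}{K-1},& 0\le v\le\tau,\\[2mm] \dfrac{2v-\tau}{L},&\tau\le v\le1.\end{cases}\tag{2}$$
The second piece is the tangent to the parabola that passes through $(1,1/K)$. To attain this curve, we maximize a logarithmic barrier that flattens once a context has a large enough share of a state-action pair.

**Definition 2 (Center).** Let $\phi(y)=\log y$ for $y\le1$, and $\phi(y)=\frac12-\frac12(2-y)_+^2$ for $y\ge1$. Let $\mathcal T$ be the set of pairs $(z,x)$ with $q_x(z)>0$ for some $q\in\mathcal Q$. The *center* $\pi_c$ is the policy given by any solution of the concave program
$$\max_{q\in\mathcal Q}\ \sum_{(z,x)\in\mathcal T}\mu(z)\,\phi\big(Lq_x(z)\big).$$

**Theorem 2 [Optimality of the Center].** *Assume $\rho_o=\rho_e=\rho$. On every instance, $v(\pi_c)\ge F_K(v^*)$. If $\rho$ is uniform, then $V(v;\rho,\rho)=F_K(v)$ for all $v\in(0,1)$.*

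The center is computed without knowing $v^*$, so a single policy attains the whole curve. Its guarantee does not depend on $|\mathcal S|$, $|\mathcal A|$ or $\gamma$. The mean policy has no positive guarantee of this kind, because choices in a rarely visited part of the MDP can dominate the count of policies.

**Proposition 1 [Failure of the Mean Policy].** *For all $\gamma,\epsilon\in(0,1)$ and even $N\ge2$, there is an instance with $N+6$ states, two actions, two equally likely contexts, no shift and a deterministic expert, such that*
$$v^*=\gamma(1-\epsilon),\qquad v(\bar\pi)=\frac{v^*}{1+\binom N{N/2}}.$$

On these instances the center earns at least $F_2(v^*)$, which tends to $1/2$ as $v^*\to1$.

### 3.2 With Covariate Shift: $\rho_o\ne\rho_e$

A learner that does not know $\rho_e$ cannot form $\mathcal Q$. We therefore let each context cover as much of the pooled data as its own dynamics allow.

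**Definition 3 (Projection Policy).** Let $\mathcal Z_x$ be the set of state-action pairs reachable in context $x$. For weights $m\ge0$ on $\mathcal Z$, the policy $\pi_m$ is given by
$$\hat d_x\in\arg\max_{d\in\mathcal D_x}\ \sum_{z\in\mathcal Z_x\cap\operatorname{Supp}(m)}m(z)\log d(z),\qquad x\in\mathcal X .$$

The policy $\pi_\mu$ uses none of $\rho_o$, $\rho_e$ and $v^*$.

**Theorem 3 [Unknown Shift].** *On every instance,*
$$v(\pi_\mu)\ \ge\ \max\Big\{\frac{(v^*)^2}{\kappa-1+2v^*},\ \ V\big(v^*/2;\rho_o,\rho_e\big)\Big\}.$$
*In particular, if $\rho_o\le C\rho_e$, then $v(\pi_\mu)\ge (v^*)^2/(C(K-1)+2v^*)$. Conversely, for every $C\ge1$ and $v\in(0,1)$ there are distributions with $\rho_o\le C\rho_e$ and $V(v;\rho_o,\rho_e)\le v^2/(C(K-1))$.*

In the worst case, ignorance of the shift thus costs a factor of at most $1+2v^*/(C(K-1))$. For each individual pair $(\rho_o,\rho_e)$, it costs no more than halving the expert's value.

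The odds-ratio assumption of Tennenholtz et al. (2021), with parameter $\Gamma$, implies $\rho_o\le\Gamma\rho_e$. Their enlarged ambiguity set contains every deterministic policy once $\Gamma>2$, whereas Theorem 3 is informative for every finite $\Gamma$.

The projection policy also works with finite data, and the required sample size does not depend on $K$ or on the shift.

**Proposition 2 [Finite Data].** *Let $\eta,\delta\in(0,1)$. Given $n\ge\frac{|\mathcal Z|}{2\eta^2}\log\frac{|\mathcal Z|}\delta$ independent expert trajectories $(z^i_0,\dots,z^i_H)$, set*
$$\hat\mu(z)=\frac{1-\gamma}n\sum_{i=1}^n\sum_{t=0}^H\gamma^t\mathbf 1\{z_t^i=z\},\qquad m(z)=\frac{\hat\mu(z)+\eta/|\mathcal Z|}{1+\eta}.$$
*With probability at least $1-\delta$,*
$$v(\pi_m)\ge\frac{1-\eta}{1+\eta}\cdot\frac{(v^*-\gamma^{H+1})_+^2}{\kappa}.$$

## 4 Using Whole Trajectories of a Deterministic Expert

Distribution matching methods, and the ambiguity set itself, reduce the data to a distribution over single steps or transitions. Theorem 1(a,b) shows that this reduction costs an informed learner nothing in the worst case when experts may randomize. For deterministic experts the situation changes. A whole trajectory shows which decisions were made in the same context, even though it does not name that context.

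Call maps $f_1,\dots,f_K:\mathcal S\to\mathcal A$ a *cover* of a set of trajectories if, for each trajectory, some $k$ satisfies $a_t=f_k(s_t)$ at all of its steps. The expert's own maps $\pi^*(\cdot,x)$ show that its trajectories have a cover. The *cover policy* draws $k$ uniformly at the start of an episode and follows $f_k$.

**Theorem 4 [Shift-Free Imitation].** *Assume that $\pi^*$ is deterministic.*

*(a) For any cover of the finite expert trajectories of positive probability, the cover policy has value at least $v^*/K$, whatever the shift. No informed trajectory learner guarantees more, even when $\rho_o=\rho_e$ is uniform.*

*(b) Suppose $\rho_o\le C\rho_e$. With probability at least $1-\delta$, every cover of $n$ independent expert trajectories $(z_0,\dots,z_H)$ gives a cover policy of value at least*
$$\frac1K\Big(v^*-\gamma^{H+1}-C\,\frac{K|\mathcal S|\log|\mathcal A|+\log(1/\delta)}n\Big).$$

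By Theorems 1(c) and 3, the worst-case guarantee of any fixed-window learner is smaller by a factor of at least $C(K-1)/(Kv^*)$. For example, take $K=2$, $v^*=0.9$ and $C=100$. Whole trajectories guarantee $0.45$, while no fixed-window learner guarantees more than $0.0081$.

## 5 Related Work

**Imitation with Hidden Confounders.** The model, the ambiguity set and the mean policy are due to Tennenholtz et al. (2021). Our hard instances develop their idea of permuting actions among contexts. They also prove that matching policies are nearly optimal when the reward is nearly context-free. We know of no earlier minimax value for unrestricted rewards in this model, nor any positive guarantee depending only on $v^*$ and the context distributions.

Zhang et al. (2020) and Ruan et al. (2024) study conditions under which expert performance can be matched despite confounding. In Swamy et al. (2022) and Bo and Ghassami (2026), the latent variable remains hidden at deployment. Balazadeh et al. (2024) use demonstrations with hidden contexts as a prior for learning with reward feedback.

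**Distribution Matching and Coverage.** The population objectives of GAIL (Ho and Ermon, 2016) and AIRL (Fu et al., 2018) use windows of length at most two. Forward-KL imitation was studied by Ghasemipour et al. (2019).

The closest technical precedent for Section 3.2 is Amortila et al. (2024). In the setting of exploration, they use a dominating measure to obtain a policy mixture with bounded $\chi^2$-type coverage, and prove a square-root change of measure. Our Lemma 1 is a version of that argument, and its first-order condition is the classical one for log-optimal portfolios (Bell and Cover, 1980). We claim no novelty for the lemma. The new results are the exact value, the center that attains it, the comparison between unknown and known shift, and the separation between windows and trajectories.

**Games with Incomplete Information.** The max-min treatment of unknown rewards in Theorem 1(a) follows Syed and Schapire (2007). Optimizing over decompositions of a prior into posteriors goes back to Aumann and Maschler (1995) and Kamenica and Gentzkow (2011).

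## 6 Conclusion

We determined how much value can be guaranteed from expert data whose contexts have been removed. The worst-case guarantee is quadratic in the expert's value and inversely proportional to the number of contexts and to the shift. For deterministic experts, whole trajectories remove both the square and the dependence on the shift.

Our results concern finite MDPs with known dynamics, and three questions remain. The value under unknown shift is determined only up to the factor in Theorem 3. Theorem 1(c) needs $\gamma$ close to $1$, so window learners may do better at short horizons. Finally, finding a cover is a graph coloring problem, and we do not know whether $v^*/K$ can be attained efficiently.

# Appendix

## A Missing Proofs

### A.1 Proofs for Section 3

**Proof of Theorem 1(a).** Let $\mathcal R$ be the convex hull of all rewards $r\in[0,1]^{\mathcal X\times\mathcal Z}$ such that $J(p,r)=v$ for some $p\in\mathcal Q$. This set is compact and contains the true reward. The learner outputs a maximizer of $\min_{r\in\mathcal R}J(q,r)$ over $q\in\mathcal Q$. Since $J$ is bilinear, the minimax theorem reduces the claim to finding, for each $\bar r\in\mathcal R$, some $q\in\mathcal Q$ with $J(q,\bar r)\ge V$.

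Write $\bar r=\sum_i\lambda_ir^i$ as a finite convex combination, with $p^i\in\mathcal Q$ and $J(p^i,r^i)=v$. Set $q=\sum_i\lambda_ip^i\in\mathcal Q$, and choose $b_x(z)\in[0,1]$ so that
$$b_x(z)q_x(z)=\sum_i\lambda_i\,p^i_x(z)\,r^i_x(z).$$
For $z\sim\mu$, the pair $(q(z),b(z))$ is a splitting with $M_1=v$. Since $p^i_x(z)\le1$, we have $\bar r_x(z)\ge b_x(z)q_x(z)$. Hence $J(q,\bar r)\ge M_2\ge V$. ∎

**Proof of Theorem 1(b,c).** Assume $\epsilon<1$. Take a splitting with $M_1=v$ and $M_2<V+\epsilon/2$, and replace each $b_x$ by $(1-\epsilon/2)b_x+\epsilon/2$. Since $\mathbb E\sum_xc_xq_x=1$, the new splitting satisfies
$$M_1>v,\qquad M_2<V+\epsilon.\tag{3}$$
Let its atoms be $(q^j,b^j)$, with probabilities $W_j>0$. For a large integer $N$, approximate each $q^j$ by a distribution $\tilde q^j$ whose entries are positive multiples of $1/N$.

*Rooms and labels.* The MDP has one room for each $j$, together with an absorbing idle state of reward zero. Room $j$ has a weight vector $w^j\in\Delta(\mathcal X)$, specified below. Put
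$$\theta=\min_x\frac{\rho_e(x)}{\sum_jW_jw^j_x}.$$
Context $x$ starts in room $j$ with probability $\theta W_jw_x^j/\rho_e(x)$, and otherwise starts in the idle state. The pair $(x,j)$ therefore has probability $\theta W_jw_x^j$ in the data and $c_x\theta W_jw^j_x$ online.

Each room has $N$ absorbing sinks. An instance is given by labelings $\sigma_j:[N]\to\mathcal X$ with $|\sigma_j^{-1}(x)|=N\tilde q_x^j$. In context $x$, sink $i$ of room $j$ pays $b_x^j\mathbf 1\{\sigma_j(i)=x\}$ at every step. The expert plays one fixed action at all absorbing states. The dynamics will not depend on the labelings.

*The rooms for (b).* A room starts at a state with $N$ actions. Action $i$ leads to sink $i$ and pays the same reward as that sink. In context $x$, the expert picks uniformly from $\sigma_j^{-1}(x)$. This is optimal and has value $b^j_x$ in the room.

Set $w^j=\tilde q^j$. The trajectory ending in sink $i$ of room $j$ then has probability $\theta W_j/N$ in the data. Thus the trajectory law does not depend on the labelings.

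*The rooms for (c).* A room starts with a corridor of $\ell$ states, which is traversed regardless of the actions. The last corridor state leads to one of $N$ doors, chosen uniformly. At door $i$, action $1$ enters sink $i$ and action $0$ returns to the start of the corridor. Only sinks pay rewards.

In context $x$, the expert plays $0$ in the corridor and enters door $i$ exactly when $\sigma_j(i)=x$. This is optimal, because on any sequence of doors no policy reaches a paying sink sooner. With $\beta=\gamma^{\ell+1}$, its value in the room is $b_x^j\psi_x^j$, where
$$\psi^j_x=\sum_{k\ge1}(1-\tilde q^j_x)^{k-1}\tilde q_x^j\beta^k=\frac{\beta\tilde q^j_x}{1-\beta+\beta\tilde q^j_x}.$$
Choose
$$w^j_x=\frac{1-\beta+\beta\tilde q^j_x}{K(1-\beta)+\beta}.$$
The mass that context $x$ contributes to $\mu$ at the first corridor state is then
$$\frac{(1-\gamma)\,\theta W_jw_x^j}{1-\beta(1-\tilde q^j_x)}=\frac{(1-\gamma)\,\theta W_j}{K(1-\beta)+\beta}=:\zeta_j ,$$
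which depends on neither $x$ nor the labeling. Every context therefore contributes $\gamma^{k-1}\zeta_j$ at the $k$th corridor state and $\gamma^\ell\zeta_j/N$ at each door. Each sink is entered by exactly one context, and has mass $\beta\zeta_j/(N(1-\gamma))$.

It follows that the first state of a window has a law independent of the labelings. If that state is absorbing, it determines the window. Otherwise, the context is uniform given that state. Visits to doors are $\ell+1$ steps apart, so the window contains at most one door. Given the first state, the index of that door is independent of the context. The door is therefore entered with probability $1/K$, whatever its label, and the rest of the window is determined. Thus the window law does not depend on the labelings.

*Values.* Set $\psi_x^j=1$ in case (b). In both cases, every labeling has
$$v^*=\theta\sum_{j,x}W_j\,c_x\,b^j_x\,w^j_x\,\psi^j_x.\tag{4}$$
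Draw the labelings uniformly. The learner's input, and hence its output, is independent of them. Each sink of room $j$ has label $x$ with probability $\tilde q_x^j$. The learner's expected value is therefore at most
$$\theta\sum_{j,x}W_j\,c_x\,b^j_x\,w^j_x\,\tilde q^j_x.\tag{5}$$

In case (b), letting $\tilde q^j\to q^j$ gives $\theta\to1$, so (4) and (5) tend to $M_1$ and $M_2$. By (3), we can fix the $\tilde q^j$ so that (4) exceeds $v$ and (5) is below $V+\epsilon$. In case (c), with these $\tilde q^j$ fixed, $w^j\to\tilde q^j$ and $\psi^j_x\to1$ as $\gamma\to1$. The same strict inequalities thus hold for all $\gamma$ close to $1$.

Finally, scale all rewards down by a common factor so that $v^*=v$. This preserves the expert's optimality and does not increase (5). The learner's value on some labeling is at most its average over labelings. ∎

**Proof of Theorem 2.** The derivative $g=\phi'$ equals $1/y$ on $(0,1]$ and $(2-y)_+$ on $[1,\infty)$. It is continuous and nonincreasing, so $\phi$ is concave. We need two inequalities.

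First, for $\lambda\in[0,1]$ and $y>0$,
$$(2\lambda-y)_+\le\lambda^2g(y).\tag{6}$$
For $y\le1$ this follows from $(\lambda-y)^2\ge0$. For $y\ge1$ it follows from
$$\lambda^2(2-y)-(2\lambda-y)=(1-\lambda)\big(y(1+\lambda)-2\lambda\big)\ge0 .$$

Second, if $y_1,\dots,y_K\ge0$ sum to $L$, then
$$\sum_{x:\,y_x>0}y_xg(y_x)\le K-1.\tag{7}$$
To see this, note that $yg(y)=1-\min\{1,(y-1)_+^2\}$ for $y>0$. We have $\sum_x(y_x-1)_+\ge L-K=\sqrt K$, so $\sum_x(y_x-1)_+^2\ge1$ by Cauchy–Schwarz. This sum remains at least $1$ when each term is capped at $1$, which gives (7).

Let $p\in\mathcal Q$ represent the expert and $q\in\mathcal Q$ the center, and put $y_x(z)=Lq_x(z)$. By convexity, some point of $\mathcal Q$ is positive on all of $\mathcal T$. The maximum in Definition 2 is therefore finite and attained, and $q$ is positive on $\mathcal T$. Below, expectations are over $z\sim\mu$, and sums are over those $x$ with $(z,x)\in\mathcal T$. Both $p$ and $q$ vanish outside $\mathcal T$.

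First-order optimality of $q$ in the direction $p-q$, followed by (7), gives
$$\mathbb E\sum_xp_xg(y_x)\le\mathbb E\sum_xq_xg(y_x)\le\frac{K-1}L=\tau .$$
Since $c_x=1$ and $p_x,r_x\in[0,1]$, inequality (6) now yields, for every $\lambda\in[0,1]$,
$$2\lambda v^*-L\,v(\pi_c)=\mathbb E\sum_xr_x(2\lambda p_x-y_x)\le\mathbb E\sum_xp_x(2\lambda-y_x)_+\le\lambda^2\tau .$$
Taking $\lambda=\min\{1,v^*/\tau\}$ proves $v(\pi_c)\ge F_K(v^*)$. By Theorem 1(b), it follows that $V(v;\rho,\rho)\ge F_K(v)$.

For the converse, let $\rho$ be uniform and first suppose $v\le\tau$. Draw a context $Y$ uniformly. Set $(q_Y,b_Y)=(1-v,0)$, and $(q_x,b_x)=(v/(K-1),1)$ for $x\ne Y$. By symmetry this is a splitting of $\rho$, and its moments are $(v,\,v^2/(K-1))$.

The constant splitting $q=\rho$, $b\equiv1$ has moments $(1,1/K)$. Mixing it with the previous splitting at $v=\tau$ gives every point of the segment from $(\tau,F_K(\tau))$ to $(1,1/K)$. This segment is the graph of $F_K$ on $[\tau,1]$. ∎

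**Proof of Proposition 1.** Let $\delta=\epsilon/3$ and $\mathcal A=\{0,1\}$. The states are $s_0,\dots,s_N$ and five absorbing sinks $G_0,G_1,E_0,E_1,E_\perp$. Both contexts start at $s_0$ with probability $1-2\delta$, and at each other $s_i$ with probability $2\delta/N$.

A *diversion* under action $a$ leads to $E_a$ in context $1$ and to $E_\perp$ in context $2$. At $s_1,\dots,s_N$ the agent is always diverted. At $s_0$ it is diverted with probability $\delta/(1-2\delta)$, and otherwise action $a$ leads to $G_a$. The reward is $1$ at $G_1$ in context $1$ and at $G_0$ in context $2$, and is zero elsewhere. Thus $v^*=\gamma(1-3\delta)=\gamma(1-\epsilon)$.

In context $1$ the expert plays $1$ at $s_0$ and $0$ at $s_1,\dots,s_N$. In context $2$ it plays the opposite actions. At sinks it always plays $0$.

A deterministic policy matching $\mu$ must play $0$ at every sink it reaches. At each $s_i$ it must play opposite actions in the two contexts. Let $a_i$ be its action at $s_i$ in context $1$. Matching the mass of $E_1$ requires
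$$\delta a_0+\frac{2\delta}N\sum_{i\ge1}a_i=\delta .$$
These conditions also suffice, since they give all other sinks the correct mass.

One solution is the expert's, with value $v^*$. The other $\binom N{N/2}$ solutions have $a_0=0$ and $\sum_{i\ge1}a_i=N/2$, and have value zero. Every solution leaves exactly five (sink, context) pairs unreached, so each corresponds to $2^5$ members of $\Upsilon_{\pi^*}$. The claim follows because $v(\bar\pi)$ is the average value over $\Upsilon_{\pi^*}$. ∎

The next two proofs share an auxiliary lemma, whose origins are discussed in Section 5.

**Lemma 1.** *Let $m\ge0$ have total mass at most $1$, and let $\hat d_x$ be as in Definition 3. Suppose that $0\le h\le d$ for some $d\in\mathcal D_x$, and that $\alpha h\le m$ for some $\alpha>0$. Then $\hat d_x>0$ on $\operatorname{Supp}(h)$, and*
$$\sum_{z\in\operatorname{Supp}(h)}\frac{h(z)^2}{\hat d_x(z)}\le\frac1\alpha .$$

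*Proof.* Let $B=\mathcal Z_x\cap\operatorname{Supp}(m)$, which contains $\operatorname{Supp}(h)$. By convexity, some point of $\mathcal D_x$ is positive on $B$, so the maximizer $\hat d_x$ is positive there too. First-order optimality in the direction $d-\hat d_x$ gives $\sum_{B}m\,d/\hat d_x\le\sum_Bm\le1$. Now use $\alpha h^2\le md$. ∎

**Proof of Theorem 3.** Write $\alpha_x=\rho_e(x)\in(0,1)$, $v_x=\langle d_x^{\pi^*},r_x\rangle$ and $u_x=\langle\hat d_x,r_x\rangle$. Lemma 1 with $m=\mu$ and $h=d_x^{\pi^*}$ gives
$$\sum_{z:\,\hat d_x(z)>0}\frac{\big(d_x^{\pi^*}(z)-\hat d_x(z)\big)^2}{\hat d_x(z)}\le\frac1{\alpha_x}-1.$$
By Cauchy–Schwarz and $r_x^2\le r_x$, we get $(v_x-u_x)^2\le(1/\alpha_x-1)u_x$. Dropping the term $u_x^2$ gives
$$u_x\ge\frac{v_x^2}{1/\alpha_x-1+2v_x}.\tag{8}$$

*The first bound.* Applying Cauchy–Schwarz across contexts,
$$(v^*)^2\le\Big(\sum_x\rho_o(x)u_x\Big)\sum_x\rho_o(x)\Big(\frac1{\alpha_x}-1+2v_x\Big)=v(\pi_\mu)\,(\kappa-1+2v^*).$$
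If $\rho_o\le C\rho_e$, then $\kappa-1=\sum_xc_x(1-\alpha_x)\le C(K-1)$.

*The second bound.* We construct a splitting with $M_1=v^*/2$ and $M_2\le v(\pi_\mu)$. Partition $\mathcal X$ into $X_1,X_2$ so as to maximize $\rho_e(X_1)\rho_e(X_2)$. Moving a context $x\notin X_j$ into $X_j$ changes this product by $\alpha_x(1-\alpha_x-2\rho_e(X_j))$. Hence
$$2\rho_e(X_j)\ge1-\alpha_x\qquad\text{for all }x\notin X_j.$$

Draw $x\sim\rho_e$. Send it to its own part with probability $1-v_x/2$, and to the other part with probability $v_x/2$. Let $W_j$ be the probability of destination $j$, let $q^j$ be the posterior of $x$ given that destination, and set $b^j_x=\mathbf 1\{x\notin X_j\}$. This is a splitting with $M_1=\sum_xc_x\alpha_xv_x/2=v^*/2$.

Each context stays in its own part with probability at least $1/2$. For $x\notin X_j$ we therefore have
$$4W_j\ge2\rho_e(X_j)+2\alpha_xv_x\ge1-\alpha_x+2\alpha_xv_x .$$
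Let $j(x)$ index the part that does not contain $x$. By (8),
$$M_2=\sum_x\frac{c_x\alpha_x^2v_x^2}{4W_{j(x)}}\le\sum_x\rho_o(x)\frac{\alpha_xv_x^2}{1-\alpha_x+2\alpha_xv_x}\le\sum_x\rho_o(x)u_x=v(\pi_\mu).$$

*The converse.* Let $\mathcal X=[K]$. For $x<K$ set $\rho_o(x)=v/(K-1)$ and $\rho_e(x)=v/(C(K-1))$. Then $\rho_o(K)=1-v\le1-v/C=\rho_e(K)$, so $\rho_o\le C\rho_e$. The constant splitting $q=\rho_e$, $b_x=\mathbf 1\{x<K\}$ has $M_1=v$ and $M_2=v^2/(C(K-1))$. ∎

**Proof of Proposition 2.** Let $h_x\le d_x^{\pi^*}$ be the contribution of times $t\le H$ to $d_x^{\pi^*}$, and let $\mu_H=\sum_x\rho_e(x)h_x$. Each $\hat\mu(z)$ is an average of $n$ independent $[0,1]$-valued variables with mean $\mu_H(z)$. Put $\Lambda=\log(|\mathcal Z|/\delta)$. By the multiplicative Chernoff bound and a union bound, with probability at least $1-\delta$, every $z$ satisfies
$$\hat\mu(z)\ge\mu_H(z)-\sqrt{\frac{2\mu_H(z)\Lambda}{n}}\ge(1-\eta)\mu_H(z)-\frac\Lambda{2\eta n}\ge(1-\eta)\mu_H(z)-\frac\eta{|\mathcal Z|}.$$
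On this event $m\ge\frac{1-\eta}{1+\eta}\rho_e(x)h_x$ for every $x$. Since $m$ has mass at most $1$, Lemma 1 and Cauchy–Schwarz give
$$\langle h_x,r_x\rangle^2\le\frac{1+\eta}{1-\eta}\cdot\frac{\langle\hat d_x,r_x\rangle}{\rho_e(x)} .$$
Applying Cauchy–Schwarz across contexts,
$$v^*-\gamma^{H+1}\le\sum_x\rho_o(x)\langle h_x,r_x\rangle\le\sqrt{\frac{1+\eta}{1-\eta}\,\kappa\,v(\pi_m)},$$
which is the claim. ∎

### A.2 Proofs for Section 4

**Proof of Theorem 4.** Fix a context $x$ and a trajectory $\omega=(z_0,\dots,z_H)$ that the expert produces with positive probability in $x$. Because the expert is deterministic, this probability is
$$\nu(s_0|x)\prod_{t<H}P(s_{t+1}|z_t,x).$$
If $f_k$ agrees with $\omega$, then $f_k$ produces $\omega$ in context $x$ with the same probability. The cover policy thus produces every covered trajectory with at least $1/K$ of the expert's probability, in each context.

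Let $\xi$ be the probability, under $\rho_o$ and $\pi^*$, that $\omega$ agrees with none of the $f_k$. Normalized returns lie in $[0,1]$, and times after $H$ contribute at most $\gamma^{H+1}$. The value of the cover policy is therefore at least
$$\frac{v^*-\gamma^{H+1}-\xi}K.\tag{9}$$

(a) Since $\rho_e$ has full support, $\xi=0$ for every $H$. Letting $H\to\infty$ in (9) gives $v^*/K$.

For the converse, use a single room from the proof of Theorem 1(b). Take $N=K$ and $b\equiv v$, and let $\rho_o$, $\rho_e$ and $\tilde q$ be uniform. Each context labels exactly one action, so the expert is deterministic. Equation (4) gives $v^*=v$, and (5) bounds the learner's average value by $v/K$.

(b) There are $|\mathcal A|^{K|\mathcal S|}$ tuples $(f_1,\dots,f_K)$. Put $\xi_0=(K|\mathcal S|\log|\mathcal A|+\log(1/\delta))/n$. A tuple that misses more than a $\xi_0$ fraction of the data distribution covers the sample with probability at most $e^{-n\xi_0}$. By a union bound, with probability at least $1-\delta$ no such tuple covers the sample. Since $\rho_o\le C\rho_e$, every cover of the sample then has $\xi\le C\xi_0$, and (9) completes the proof. ∎
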